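# Cramér Projections Attain the Optimal 1-Wasserstein Rate in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Many distributional reinforcement learning (DRL) methods represent a return distribution by $N$ equally weighted particles. The Cramér (energy) distance is a convenient loss for fitting them, because its square has unbiased sample gradients. On the real line, Lhéritier and Bondoux showed that the Cramér projection is also a 1-Wasserstein projection. We establish the counterpart of this theorem in $\mathbb R^d$. Let $e_M$ be the smallest 1-Wasserstein error achievable with $M$ particles. First, for every target with a finite mean, every Cramér projection has 1-Wasserstein error at most $C\sqrt d\,\max_{N\le M\le 2N}e_M$, and also at most $C\sqrt d\,\log(2N)\,e_N$, where $C$ is an absolute constant. Second, the factor $\sqrt d$ in the first bound is optimal.

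## 1 INTRODUCTION

DRL learns the law of the return rather than its expectation (Bellemare et al., 2017a). After each Bellman update, this law has to be mapped back to a finite representation. QR-DQN (Dabney et al., 2018) uses equally weighted particles and defines this map by minimizing the 1-Wasserstein distance. The sample gradients of that distance are biased, whereas those of the squared Cramér distance are not (Bellemare et al., 2017b).

For scalar returns, the two criteria agree. Lhéritier and Bondoux (2022, Theorem 1) prove that the midpoint quantiles, which give the 1-Wasserstein projection, also minimize the $\ell_p$ distances between distribution functions. A one-step version appears in Xu and Berger (2019, Lemma 4.1). These arguments rely on the ordering of the line. With vector rewards, particles are still fitted with kernel losses such as the Cramér distance (Zhang et al., 2021; Wiltzer et al., 2024), but the minimizer has no closed form.

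In $\mathbb R^d$, Cramér projections are also known as support points, and they converge weakly to the target (Fornasier and Hütter, 2016; Mak and Joseph, 2018). For Ahlfors regular targets, Colasanto et al. (2026) determine their error in the Cramér distance itself. Such estimates can be transferred to the 1-Wasserstein distance through Hölder inequalities (Modeste and Dombry, 2024; Hertrich et al., 2024), at the price of an exponent that deteriorates with $d$. Steinerberger (2021) obtains Wasserstein bounds for Green energy minimizers when the target is the volume measure of a compact manifold. To our knowledge, no previous result compares the Cramér and 1-Wasserstein projections of an arbitrary target when $d\ge2$.

This work gives such a comparison. Section 2 fixes the notation. In Section 3, we show that Cramér projections attain the optimal 1-Wasserstein rate of every target within a factor of order $\sqrt d$, and we deduce a guarantee for dynamic programming. In Section 4, we prove the reverse inequality between the two distances on which this rests. In Section 5, we show that the factor $\sqrt d$ is necessary. Section 6 discusses what remains open.

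## 2 BACKGROUND

We write $c,C$ for positive absolute constants, and $a\lesssim b$ for $a\le Cb$. These constants never depend on $d$. Balls $B(x,t)$ are closed and Euclidean, $G$ is a standard Gaussian vector in $\mathbb R^d$, and $p_r$ is the density of $rG$.

### 2.1 The two distances

For a signed measure $\sigma$ on $\mathbb R^d$ with total mass zero and finite first moment, let $\sigma(f)\equiv\int f\,d\sigma$ and
$$W(\sigma)\equiv\sup_{f\ 1\text{-Lipschitz}}\sigma(f),\qquad \mathcal E(\sigma)\equiv-\frac12\iint|x-x'|\,d\sigma\,d\sigma .$$
The *1-Wasserstein distance* is $W_1(\mu,\nu)\equiv W(\mu-\nu)$, which equals the minimum of $\mathbb E|X-Y|$ over couplings. The *Cramér distance* is $\ell_2(\mu,\nu)\equiv\mathcal E(\mu-\nu)^{1/2}$. For $d=1$, it is the $L^2$ distance between distribution functions. Since $\int_0^\infty(1-e^{-t^2/\rho^2})\,d\rho=\sqrt\pi\,t$ for $t\ge0$,
$$\mathcal E(\sigma)=\frac1{2\sqrt\pi}\int_0^\infty Q_\sigma(\rho)\,d\rho,\qquad Q_\sigma(\rho)\equiv\iint e^{-|x-x'|^2/\rho^2}d\sigma\,d\sigma\ge0.\tag{1}$$
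In particular, $\mathcal E^{1/2}$ is a Hilbert norm.

### 2.2 Finite support projection

Let $\mathscr P_N$ be the set of measures $\frac1N\sum_{i=1}^N\delta_{\theta_i}$ with $\theta_i\in\mathbb R^d$, repetitions allowed. A *target* is a probability measure $\mu$ on $\mathbb R^d$ with finite first moment. A *Cramér projection* of $\mu$ is any minimizer of $\ell_2(\mu,\cdot)$ over $\mathscr P_N$. Define
$$e_N(\mu)\equiv\min_{\nu\in\mathscr P_N}W_1(\mu,\nu),\qquad \bar e_N(\mu)\equiv\max_{N\le M\le2N}e_M(\mu).$$
The second quantity removes arithmetic coincidences. For example, if $\mu$ is uniform on two points, then $e_N$ vanishes exactly when $N$ is even.

### 2.3 Two classical tools

Gaussian concentration states that, for a $t$-Lipschitz function $\Phi$ and $a\ge0$,
$$\mathbb E\,e^{a(\Phi(G)-\mathbb E\Phi(G))}\le e^{a^2t^2/2},\qquad \Pr\big(\Phi(G)-\mathbb E\Phi(G)\ge a\big)\le e^{-a^2/2t^2}.\tag{2}$$

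The second tool is the traveling salesman theorem of Jones (1990) and Okikiolu (1992), in the dimension-free form of Schul (2007), whose proof was completed by Badger and McCurdy (2023, Theorem 1.3 and Remark 1.4). Let $\Sigma$ be a rectifiable curve in a Euclidean space and let $r_k=2^kr_0$, $k\in\mathbb Z$. Let $X_k$ be maximal $r_k$-separated subsets of $\Sigma$ with $X_{k+1}\subset X_k$. Let $b(\xi,R)$ be the least $b$ such that $\Sigma\cap B(\xi,R)$ lies within distance $b$ of some line. Then, for every $A>1$,
$$\sum_{k}\sum_{\xi\in X_k}\frac{b(\xi,Ar_k)^2}{r_k}\le C_A\,\mathrm{length}(\Sigma),\tag{3}$$
where $C_A$ depends only on $A$.

## 3 CRAMÉR AND 1-WASSERSTEIN PROJECTIONS IN ANY DIMENSION

We compare a Cramér projection with a reference configuration that is accurate in both distances and lies on a short curve. The construction combines stratified sampling, also used by Colasanto et al. (2026), with the moat argument of Goemans and Williamson (1995).

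**Lemma 1.** *For every target $\mu$ and every $N$, there is $\bar\nu\in\mathscr P_N$ such that*
$$W_1(\mu,\bar\nu)+N\ell_2^2(\mu,\bar\nu)\le3e_N,$$
*and whose particles lie on a polygonal curve of length $L\lesssim N\bar e_N$.*

*Proof.* **(Sampling)** Let $\frac1N\sum_i\delta_{y_i}$ attain $e_N$. An optimal coupling gives probability measures $\mu_i$ with $\mu=\frac1N\sum_i\mu_i$ and $e_N=\frac1N\sum_i\mathbb E|Y_i-y_i|$, where $Y_i\sim\mu_i$. Take the $Y_i$ independent and set $\bar\nu\equiv\frac1N\sum_i\delta_{Y_i}$. The triangle inequality gives $\mathbb E\,W_1(\mu,\bar\nu)\le2e_N$. The measures $\delta_{Y_i}-\mu_i$ are independent and centered, so, with $Y_i'$ an independent copy of $Y_i$,
$$\mathbb E\,\ell_2^2(\mu,\bar\nu)=\frac1{2N^2}\sum_i\mathbb E|Y_i-Y_i'|\le\frac{e_N}N .$$
Fix a realization that satisfies the claimed inequality.

**(Moats)** Let $\mathcal U_t$ be the set of connected components of the open $t$-neighborhood of the particles of $\bar\nu$. By Kruskal's algorithm, their minimum spanning tree has length $2\int_0^\infty(|\mathcal U_t|-1)\,dt$.

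Suppose that $x,x'$ are at distances $a,a'$ from the set of particles. They lie in the same component once $t>(a+a'+|x-x'|)/2$. For smaller $t$, we have $\sum_{U\in\mathcal U_t}|\mathbb 1_U(x)-\mathbb 1_U(x')|\le\mathbb 1_{t>a}+\mathbb 1_{t>a'}$. The integral of this sum over $t$ is therefore at most $|x-x'|$. Integrating against an optimal coupling gives, for every finitely supported probability measure $\nu$,
$$\int_0^\infty\sum_{U\in\mathcal U_t}|\mu(U)-\nu(U)|\,dt\le W_1(\mu,\nu).\tag{4}$$

**(Counting)** Write $\|u\|$ for the distance from $u$ to $\mathbb Z$. If $\|u\|\ge1/(2N)$, then $j\equiv\lceil1/(4\|u\|)\rceil$ satisfies $j\le(N+1)/2$ and $\|ju\|\ge1/4$. Hence $\|Mu\|+\|(M+j)u\|\ge1/4$ for all $M$. Summing over $N\le M\le 2N-j$ shows that the average of $\|Mu\|$ over $N\le M\le2N$ is at least $1/16$.

When $|\mathcal U_t|\ge2$, each $U\in\mathcal U_t$ has $1/N\le\bar\nu(U)\le1-1/N$. Thus either $|\mu(U)-\bar\nu(U)|\ge1/(2N)$ or $\|\mu(U)\|\ge1/(2N)$. In both cases,
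$$1\le2N|\mu(U)-\bar\nu(U)|+\frac{16}{N+1}\sum_{M=N}^{2N}\|M\mu(U)\| .$$
Every $\nu\in\mathscr P_M$ satisfies $\|M\mu(U)\|\le M|\mu(U)-\nu(U)|$. Applying (4) to $\bar\nu$ and to the measures attaining $e_M$, we get
$$\int_0^\infty(|\mathcal U_t|-1)\,dt\le6Ne_N+32N\bar e_N.$$
A walk that traverses each edge of the tree twice is the required curve. ∎

The main ingredient is an inequality between particle configurations.

**Proposition 1.** *Let $\sigma=\sum_{i=1}^N\delta_{\theta_i}-\sum_{i=1}^N\delta_{\bar\theta_i}$ on $\mathbb R^d$.*

*(a) If the $\bar\theta_i$ lie on a polygonal curve of length $L$, then $W(\sigma)\lesssim\sqrt d\,\big(\mathcal E(\sigma)+\sqrt{L\,\mathcal E(\sigma)}\big)$.*

*(b) In all cases, $W(\sigma)\lesssim\sqrt d\,\log(2N)\,\mathcal E(\sigma)$.*

*Proof.* See Section 4. ∎

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d,N\ge1$ and every target $\mu$ on $\mathbb R^d$, every Cramér projection $\nu\in\mathscr P_N$ of $\mu$ satisfies*
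$$W_1(\mu,\nu)\le C\sqrt d\,\min\Big\{\sqrt{e_N\,\bar e_N},\ \log(2N)\,e_N\Big\}.$$
*In particular, $W_1(\mu,\nu)\le C\sqrt d\,\bar e_N$. More generally, let $\nu\in\mathscr P_N$ minimize $\ell_2^2(\mu,\cdot)$ up to an additive error $\varepsilon/N$, and let $E\equiv e_N+\varepsilon$. Then*
$$W_1(\mu,\nu)\le C\sqrt d\,\min\Big\{E+\sqrt{E\,\bar e_N},\ \log(2N)\,E\Big\}.$$

*Proof.* Take $\bar\nu$ from Lemma 1 and set $\sigma\equiv N(\nu-\bar\nu)$. Since $\ell_2^2(\mu,\nu)\le\ell_2^2(\mu,\bar\nu)+\varepsilon/N$,
$$\mathcal E(\sigma)\le2N^2\big(\ell_2^2(\mu,\nu)+\ell_2^2(\mu,\bar\nu)\big)\le12NE .$$
Moreover, $W_1(\mu,\nu)\le3e_N+W(\sigma)/N$. Proposition 1 with $L\lesssim N\bar e_N$ gives the general bound. The first bound is the case $\varepsilon=0$, because $e_N\le\bar e_N$. ∎

**Remark 1.** Cramér projections exist. Indeed, $\ell_2(\mu,\cdot)$ is continuous in the particles, and Proposition 1(b) with all $\bar\theta_i=0$ shows that it is coercive.

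**Corollary 1.** *Let $\nu_M\in\mathscr P_M$ be Cramér projections of a target $\mu$. For every $N$,*
$$\sup_{M\ge N}e_M\le\sup_{M\ge N}W_1(\mu,\nu_M)\le C\sqrt d\,\sup_{M\ge N}e_M .$$

*Proof.* Apply Theorem 1 to each $M\ge N$. ∎

**Remark 2.** Let $\mu$ be uniform on a $k$-dimensional cube in $\mathbb R^d$. Its Cramér projections have $\ell_2^2$ error of order $N^{-1-1/k}$ (Colasanto et al., 2026, Theorem 1.1). The inequality $W_1=O(\ell_2^{1/(d+1)})$ of Hertrich et al. (2024, Theorem 2) turns this into a $W_1$ error of $O(N^{-(1+1/k)/(2d+2)})$. Corollary 1 gives the optimal order $N^{-1/k}$. It applies equally to irregular and unbounded targets.

Now consider a finite Markov decision process with discount factor $\gamma<1$ and integrable rewards in $\mathbb R^d$. Let $\bar W_1$ be the maximum of $W_1$ over state-action pairs. The distributional Bellman operator $\mathcal T^\pi$ is a $\gamma$-contraction in $\bar W_1$, and its fixed point $\eta_\pi$ is the collection of return distributions (Bellemare et al., 2017a; Zhang et al., 2021).

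**Corollary 2.** *Start from any $\eta_0$ with values in $\mathscr P_N$, and let each $\eta_{k+1}(s,a)$ be a Cramér projection of $(\mathcal T^\pi\eta_k)(s,a)$. Then, for $k\ge1$,*
$$\bar W_1(\eta_k,\eta_\pi)\le\gamma^k\bar W_1(\eta_0,\eta_\pi)+\frac{C\sqrt d}{1-\gamma}\max_{j<k,\,s,\,a}\bar e_N\big((\mathcal T^\pi\eta_j)(s,a)\big).$$

*Proof.* We have $\bar W_1(\eta_{j+1},\eta_\pi)\le\bar W_1(\eta_{j+1},\mathcal T^\pi\eta_j)+\gamma\bar W_1(\eta_j,\eta_\pi)$. Bound the first term by Theorem 1 and iterate. ∎

## 4 REVERSE INEQUALITY FOR PARTICLE CONFIGURATIONS

To prove Proposition 1, we smooth $\sigma$ with Gaussians and estimate the transport cost scale by scale. For a bounded set $S$, define
$$w_r^S(z)\equiv\sup_{x\in S}p_r(z-x),\qquad w_r^\emptyset\equiv0 .$$
The first lemma controls $p_r*\sigma$ by the energy.

**Lemma 2.** *Let $\sigma$ be as in Proposition 1, and let $S$ be a compact set containing the $\bar\theta_i$. Put*
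$$\Delta_i\equiv\operatorname{dist}(\theta_i,S),\qquad p_{r,i}\equiv p_r(\cdot-\theta_i),\qquad q_{r,i}\equiv p_{r,i}\,\big(1-2w_r^S/p_{r,i}\big)_+^2 .$$
*There are functions $a_r\ge0$ with $\int_0^\infty\!\int a_r(z)\,dz\,dr\le2\mathcal E(\sigma)$ such that*
$$\Big|p_r*\sigma-\sum_iq_{r,i}\Big|\le\sqrt{8w_r^Sa_r},\qquad\sum_iq_{r,i}\le24a_r.\tag{5}$$
*Moreover,*
$$\sum_i\Delta_i\le576\sqrt d\;\mathcal E(\sigma).\tag{6}$$

*Proof.* **(Energy)** For $z\in\mathbb R^d$ and $y>0$, let
$$\phi_{z,y}(x)\equiv\Big(1-\frac y{p_r(z-x)}\Big)_+,\qquad a_r(z)\equiv\int_0^\infty\sigma(\phi_{z,y})^2\,dy .$$
Since $\sigma$ has mass zero, $\int a_r=-\frac12\iint D_r\,d\sigma\,d\sigma$, where $D_r(x,x')\equiv\iint(\phi_{z,y}(x)-\phi_{z,y}(x'))^2\,dy\,dz$. Write $p=p_r(z-x)$ and $p'=p_r(z-x')$. Integration in $y$ gives
$$D_r(x,x')=\int\frac{(p-p')^2}{3\max(p,p')}\,dz\le\frac43\int\big(\sqrt p-\sqrt{p'}\big)^2dz=\frac83\Big(1-e^{-|x-x'|^2/8r^2}\Big).$$
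As $D_r$ depends only on $|x-x'|/r$, we have $\int_0^\infty D_r\,dr=c_0|x-x'|$ with $c_0\le\frac83\sqrt{\pi/8}<2$. Hence $\iint a_r\,dz\,dr=c_0\,\mathcal E(\sigma)$.

**(Pointwise bounds)** Write $w=w_r^S(z)$. We have $p_r*\sigma(z)=2\int_0^\infty\sigma(\phi_{z,y})\,dy$. For $y\ge w$, the function $\phi_{z,y}$ vanishes on $S$, so $\sigma(\phi_{z,y})=\sum_i\phi_{z,y}(\theta_i)$. The range $y\ge2w$ therefore contributes exactly $\sum_iq_{r,i}$, and Cauchy–Schwarz on $(0,2w)$ gives the first bound in (5). The second follows from
$$a_r\ge\sum_i\int_w^\infty\phi_{z,y}(\theta_i)^2\,dy=\sum_i\frac{p_{r,i}}3\Big(1-\frac w{p_{r,i}}\Big)_+^3\ge\frac1{24}\sum_ip_{r,i}\,\mathbb 1_{p_{r,i}>2w}.$$

**(Distances)** If $|z-\theta_i|\le\Delta_i/3$, then $\operatorname{dist}(z,S)\ge2\Delta_i/3$, and so
$$w_r^S(z)\le e^{-\Delta_i^2/6r^2}\,p_{r,i}(z).\tag{7}$$
For $r\le\Delta_i/(6\sqrt d)$, Markov's inequality gives $\Pr(r|G|\le\Delta_i/3)\ge3/4$. Then $\int q_{r,i}\ge\frac34(1-2e^{-6})^2\ge\frac12$. Integrating the second bound in (5) over $z$ and $r$ yields $\sum_i\Delta_i/(12\sqrt d)\le48\,\mathcal E(\sigma)$. ∎

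The second lemma decomposes a Lipschitz function near a curve. It uses local affine approximations, in the spirit of Dorronsoro (1985), to make the total cost independent of the number of scales.

**Lemma 3.** *Let $\Gamma\subset\mathbb R^d$ be a polygonal curve of length $L>0$, let $f$ be 1-Lipschitz on $\mathbb R^d$, and let $r_k=2^kr_0$, $k\in\mathbb Z$. There are Borel functions $F_k$, all equal to the same constant for large $k$, such that*
$$|F_k(z)-f(z)|\le2\big(\operatorname{dist}(z,\Gamma)+r_k\big)\tag{8}$$
*and such that $h_k\equiv F_k-p_{\sqrt3r_k}*F_{k+1}$ satisfies*
$$\sum_k\frac1{r_k}\int h_k^2\,w_{r_k}^\Gamma\,dz\lesssim dL.\tag{9}$$

*Proof.* See Appendix A. ∎

Since $\mathbb E|G|\le\sqrt d$, the bound (8) alone implies
$$|h_k(z)|+|p_{r_k}*F_k(z)-f(z)|\lesssim\operatorname{dist}(z,\Gamma)+\sqrt d\,r_k.\tag{10}$$

*Proof of Proposition 1(a).* Write $\mathcal E=\mathcal E(\sigma)$, and apply Lemma 2 with $S$ equal to the curve $\Gamma$. If $L=0$, the claim follows from (6), so assume $L>0$. Averaging over $r_0\in[1,2]$ gives a choice of $r_0$ with
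$$\sum_kr_k\int a_{r_k}\le4\mathcal E.\tag{11}$$
Let $f$ be 1-Lipschitz, take $F_k$ from Lemma 3, and set $f_k\equiv p_{r_k}*F_k$. Then $f_k-f_{k+1}=p_{r_k}*h_k$, and $\sigma(f_k)=0$ for large $k$. By (10), for every $m\in\mathbb Z$,
$$\sigma(f)\le\sum_{k\ge m}\int h_k\,(p_{r_k}*\sigma)+C\sum_i\Delta_i+CN\sqrt d\,r_m.\tag{12}$$

**(Near the curve)** By (5), (9), (11) and Cauchy–Schwarz,
$$\sum_k\int|h_k|\,\Big|p_{r_k}*\sigma-\sum_iq_{r_k,i}\Big|\lesssim\sqrt{dL\,\mathcal E}.$$
It remains to bound $\sum_{k\ge m}\int h_kq_{r_k,i}$ for each $i$. If $\Delta_i=0$, then $q_{r,i}=0$. Otherwise write $\Delta=\Delta_i$, and call $k$ *fine* if $r_k\le\Delta/(6\sqrt d)$ and *coarse* if not.

**(Fine scales)** The sum of $\int h_kp_{r_k,i}=f_k(\theta_i)-f_{k+1}(\theta_i)$ over fine $k\ge m$ telescopes. By (10), its absolute value is at most $C\Delta$. Next, $0\le p_{r,i}-q_{r,i}\le\min(p_{r,i},4w_r^\Gamma)$. For fine $k$, (7) and (10) give
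$$\int|h_k|\,(p_{r_k,i}-q_{r_k,i})\lesssim\Delta\,e^{-\Delta^2/6r_k^2}+\mathbb E\big[r_k|G|\,\mathbb 1_{r_k|G|>\Delta/3}\big]\lesssim\frac{d\,r_k^2}\Delta .$$
These terms also sum to at most $C\Delta$.

**(Coarse scales)** Here (10) gives $|h_k(\theta_i+r_kG)|\lesssim r_k\big(\sqrt d+\big||G|-\sqrt d\big|\big)$. Since $\mathbb E(|G|-\sqrt d)^2\le\operatorname{Var}(|G|^2)/d=2$, Cauchy–Schwarz yields
$$\int|h_k|\,q_{r_k,i}\lesssim\sqrt d\,r_k\int q_{r_k,i}+r_k\sqrt{P_k},\qquad P_k\equiv\Pr\big(q_{r_k,i}(\theta_i+r_kG)>0\big).$$
Let $x\in\Gamma$ be nearest to $\theta_i$. The event defining $P_k$ implies $p_{r_k}(r_kG)>2p_{r_k}(\theta_i-x+r_kG)$, that is,
$$\frac{\Delta^2}{2r_k^2}+\frac{\langle G,\theta_i-x\rangle}{r_k}>\log2 .$$
For $r_k\ge\Delta$, this requires a standard normal variable to exceed $r_k/(6\Delta)$. Thus $P_k\le e^{-r_k^2/72\Delta^2}$ for these $k$, and $\sum_kr_k\sqrt{P_k}\lesssim\Delta$.

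**(Conclusion)** Summing over $i$ and using (5), (6) and (11),
$$\sum_i\sum_{k\ge m}\int h_kq_{r_k,i}\lesssim\sum_i\Delta_i+\sqrt d\sum_kr_k\int a_{r_k}\lesssim\sqrt d\,\mathcal E .$$
Let $m\to-\infty$ in (12) and take the supremum over $f$. ∎

Part (b) is a Gaussian version of the multiscale bounds for transport costs obtained from tree embeddings (Charikar, 2002), combined with the inequality $|n|\le n^2$ for integers.

*Proof of Proposition 1(b).* Assume $\sigma\ne0$, and write $\mathcal E=\mathcal E(\sigma)$ and $W=W(\sigma)$.

**(One scale)** Let $B_{z,y}\equiv\{x:p_r(z-x)>y\}$. Then $p_r*\sigma(z)=\int_0^\infty\sigma(B_{z,y})\,dy$, and each $\sigma(B_{z,y})$ is an integer. With $R=\sqrt8\,r$, we have $\int\min(p_r(z-x),p_r(z-x'))\,dz=\operatorname{erfc}(|x-x'|/R)$. Craig's (1991) formula $\operatorname{erfc}(t)=\frac2\pi\int_0^{\pi/2}e^{-t^2/\sin^2\varphi}\,d\varphi$, valid for $t\ge0$, gives
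$$\|p_r*\sigma\|_1\le\iint\sigma(B_{z,y})^2\,dy\,dz=\frac2\pi\int_0^R\frac{Q_\sigma(\rho)}{\sqrt{R^2-\rho^2}}\,d\rho .$$
The left side is nonincreasing in $r$. Multiplying by $R$, integrating in $R$ and using (1), we obtain $\frac12R^2\|p_r*\sigma\|_1\le\frac4{\sqrt\pi}R\,\mathcal E$. Therefore
$$\|p_r*\sigma\|_1\le2\mathcal E/r.\tag{13}$$

**(Bounded potential)** Let $f_0$ be 1-Lipschitz with $\sigma(f_0)=W$. The set $I\equiv\{s:\sigma(\{f_0>s\})\ge1\}$ is bounded. The function $f(x)\equiv|I\cap(-\infty,f_0(x))|$ is 1-Lipschitz, and by integrality
$$W\ge\sigma(f)=\int_I\sigma(\{f_0>s\})\,ds\ge\max\big(|I|,\sigma(f_0)\big).$$
Thus $\sigma(f)=W$ and $0\le f\le W$.

**(Summation)** Let $r=\mathcal E/N$ and $J=\lceil\log_2(4N)\rceil$. We have $\sigma(f-p_r*f)\le2N\sqrt d\,r=2\sqrt d\,\mathcal E$. For each $\rho=2^jr$ with $0\le j<J$, (13) gives
$$\sigma(p_\rho*f-p_{2\rho}*f)\le\|f-p_{\sqrt3\rho}*f\|_\infty\,\|p_\rho*\sigma\|_1\le2\sqrt{3d}\;\mathcal E .$$
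Finally, $2^Jr\ge4\mathcal E$, so (13) gives $\sigma(p_{2^Jr}*f)\le W/2$. Adding these bounds, $W/2\le2\sqrt d\,\mathcal E+2J\sqrt{3d}\,\mathcal E$. ∎

## 5 SHARPNESS OF THE DIMENSION FACTOR

We construct two families of points that are at distance of order $\sqrt d$ from each other, yet are hard to distinguish in Cramér distance. The construction uses the standard Gilbert–Varshamov and MacWilliams arguments from coding theory.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $d\ge21$ and arbitrarily large $N$, there is a finitely supported target $\mu$ on $\mathbb R^d$ such that $e_M(\mu)\le2$ for all $M\ge N$, while every Cramér projection $\nu\in\mathscr P_N$ satisfies $W_1(\mu,\nu)\ge c\sqrt d$.*

*Proof.* **(Code)** Let $n=d-1$, and write $\mathrm{wt}$ for the Hamming weight on $\{0,1\}^n$. A Hamming ball of radius $n/10$ has at most $2^{0.47n}$ points. Let $\mathcal C$ be a maximal linear code whose nonzero words have weight greater than $n/10$. By maximality, the balls of radius $n/10$ around its words cover $\{0,1\}^n$. Hence $|\mathcal C|\ge2^{0.53n}$, and the dual code satisfies $|\mathcal C^\perp|\le2^{0.47n}$.

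For $\xi\in\{0,1\}^n$ and $s=e^{-1/\rho^2}$, Poisson summation gives
$$g(\rho)\equiv\sum_{x\in\mathcal C}(-1)^{\xi\cdot x}s^{\mathrm{wt}(x)}=\frac1{|\mathcal C^\perp|}\sum_{u\in\xi+\mathcal C^\perp}(1+s)^{n-\mathrm{wt}(u)}(1-s)^{\mathrm{wt}(u)}\ge0 .$$
Choose $\xi$ uniformly at random. Then $\mathbb E\,g(\rho)=1$, so $\int_0^{32}g\le64$ with probability at least $1/2$. The coset $\xi+\mathcal C^\perp$ contains a word of weight at most $n/10$ with probability at most $2^{-0.06n}<1/2$. Fix $\xi$ for which the first event holds and the second fails.

Since $1-s\le\rho^{-2}$, we have $g(\rho)\le2^n\rho^{-n/5}\le(32/\rho)^4$ for $\rho\ge32$. Thus $\int_0^\infty(1+\rho)\,g(\rho)\,d\rho\le C$.

**(Target)** Take any integer $m\ge\sqrt n$ and let
$$S_\pm\equiv\{x\in\mathcal C:(-1)^{\xi\cdot x}=\pm1\}\times\{1,\dots,m\}\subset\mathbb R^d .$$
As $\xi\notin\mathcal C^\perp$, both sets have $N\equiv m|\mathcal C|/2$ points. Their distance is at least $\sqrt{n/10}$. Let $\nu_\pm\in\mathscr P_N$ be uniform on $S_\pm$, and set $\mu\equiv(1-\alpha)\nu_++\alpha\nu_-$, with $\alpha\in(0,1)$ chosen below.

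The support of $\mu$ lies on $|\mathcal C|$ parallel segments. Joining them at alternate ends gives a curve of length at most $|\mathcal C|(m+\sqrt n)\le4N$. Lift $\mu$ to the arc length parameter and take its $M$ midpoint quantiles. The two distribution functions differ by at most $1/(2M)$, so $e_M\le2N/M\le2$ for $M\ge N$.

**(Projection)** For $\tau\equiv N(\nu_+-\nu_-)$,
$$Q_\tau(\rho)=|\mathcal C|\,g(\rho)\sum_{j,j'=1}^me^{-(j-j')^2/\rho^2}\le2N(1+\sqrt\pi\rho)\,g(\rho).$$
By (1), $\mathcal E(\tau)\lesssim N$, and so $\ell_2^2(\mu,\nu_+)\lesssim\alpha^2/N$. A Cramér projection $\nu$ therefore satisfies $\ell_2^2(\nu,\nu_+)\le4\ell_2^2(\mu,\nu_+)\lesssim\alpha^2/N$.

Let $f\equiv\operatorname{dist}(\cdot,S_+)$. Applying (6) to $N(\nu-\nu_+)$ with $S=S_+$ gives $\nu(f)\le C\alpha^2\sqrt d$. Consequently,
$$W_1(\mu,\nu)\ge\mu(f)-\nu(f)\ge\alpha\sqrt{n/10}-C\alpha^2\sqrt d .$$
A sufficiently small absolute constant $\alpha$ proves the claim. ∎

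## 6 DISCUSSION

Theorems 1 and 2 show that the worst-case ratio between the 1-Wasserstein error of a Cramér projection and $\bar e_N$ has order exactly $\sqrt d$. The exact coincidence found by Lhéritier and Bondoux on the line thus fails in high dimension. However, the Cramér projection still converges at the optimal rate for every target.

Several questions remain open. When the benchmark is $e_N$ alone, our bounds place the worst-case ratio between $c\sqrt d$ and $C\sqrt d\log(2N)$. We do not know whether the logarithm is necessary, although Theorem 1 removes it whenever $\bar e_N\lesssim e_N$. Our results concern equal weights and the exponent $2$, whereas the one-dimensional theorem also treats other weights and exponents. Finally, Corollary 2 is an error bound and does not assert contraction. Theorem 1 tolerates optimization error, but whether gradient methods reach that accuracy on the nonconvex Cramér loss is a separate problem.

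## References

- Badger, M. and McCurdy, S. (2023). Subsets of rectifiable curves in Banach spaces II: universal estimates for almost flat arcs. *Illinois J. Math.* arXiv:2208.10288.
- Bellemare, M. G., Dabney, W., and Munos, R. (2017a). A distributional perspective on reinforcement learning. *ICML*.
- Bellemare, M. G., et al. (2017b). The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.
- Călinescu, G., Karloff, H., and Rabani, Y. (2005). Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34.
- Charikar, M. (2002). Similarity estimation techniques from rounding algorithms. *STOC*.
- Colasanto, F., Focardi, M., Fornasier, M., and Mattesini, F. (2026). Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.
- Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *MILCOM*.
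- Dabney, W., Rowland, M., Bellemare, M. G., and Munos, R. (2018). Distributional reinforcement learning with quantile regression. *AAAI*.
- Dorronsoro, J. R. (1985). A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95.
- Fornasier, M. and Hütter, J.-C. (2016). Consistency of probability measure quantization by means of power repulsion–attraction potentials. *J. Fourier Anal. Appl.* 22.
- Goemans, M. X. and Williamson, D. P. (1995). A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24.
- Hertrich, J., Wald, C., Altekrüger, F., and Hagemann, P. (2024). Generative sliced MMD flows with Riesz kernels. *ICLR*.
- Jones, P. W. (1990). Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102.
- Lhéritier, A. and Bondoux, N. (2022). A Cramér distance perspective on quantile regression based distributional reinforcement learning. *AISTATS*. arXiv:2110.00535.
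- Mak, S. and Joseph, V. R. (2018). Support points. *Ann. Statist.* 46.
- Modeste, T. and Dombry, C. (2024). Characterization of translation invariant MMD on $\mathbb R^d$ and connections with Wasserstein distances. *JMLR* 25.
- Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
- Okikiolu, K. (1992). Characterization of subsets of rectifiable curves in $\mathbb R^n$. *J. London Math. Soc.* 46.
- Schul, R. (2007). Subsets of rectifiable curves in Hilbert space: the analyst's TSP. *J. Anal. Math.* 103.
- Steinerberger, S. (2021). A Wasserstein inequality and minimal Green energy on compact manifolds. *J. Funct. Anal.* 281.
- Wiltzer, H., Farebrother, J., Gretton, A., and Rowland, M. (2024). Foundations of multivariate distributional reinforcement learning. *NeurIPS*.
- Xu, C. and Berger, A. (2019). Best finite constrained approximations of one-dimensional probabilities. *J. Approx. Theory* 244.
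- Zhang, P., et al. (2021). Distributional reinforcement learning for multi-dimensional reward functions. *NeurIPS*.

## A ADDITIONAL PROOFS

We prove Lemma 3. At each scale, the curve is split according to its local Gaussian width. Where the width is small, we apply (3). Where it is large, we charge the cost to the decrease of a monotone family of measures. The link between local widths and the Wills functional $V_r$ below is developed by Mourtada (2023). The first-visit rule is in the spirit of Călinescu et al. (2005).

**(Construction)** Let $\chi:[0,L]\to\Gamma$ be the unit speed parametrization, and let $\mathrm{pr}(z)$ be the first point of the curve that is nearest to $z$. For $x\in\Gamma$ and $2r<\operatorname{diam}\Gamma$, let $x^+$ be the first point of the curve at distance exactly $r$ from $x$. It exists by connectedness. The affine function
$$A_{x,r}(z)\equiv f(x)+\frac{f(x^+)-f(x)}{r^2}\,\langle x^+-x,\,z-x\rangle$$
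is 1-Lipschitz. Set $F_k(z)\equiv A_{\mathrm{pr}(z),r_k}(z)$ if $2r_k<\operatorname{diam}\Gamma$, and $F_k\equiv f(\chi(0))$ otherwise. These functions are Borel and satisfy (8), hence also (10). It remains to prove (9).

**(Wills functional)** For a nonempty bounded set $Y$, let $V_r(Y)\equiv\int w_r^Y$. For any $x$, the substitution $z=x+rG$ gives
$$V_r(Y)=\mathbb E\,\frac{w_r^Y(x+rG)}{p_r(rG)}=\mathbb E\exp\sup_{x'\in Y}\Big(\frac{\langle G,x'-x\rangle}r-\frac{|x'-x|^2}{2r^2}\Big).\tag{14}$$
For $r'>r$, we have $w_{r'}^Y\le p_{\sqrt{r'^2-r^2}}*w_r^Y$, so $V_r(Y)$ is nonincreasing in $r$. Differentiating $w_r^Y=(2\pi r^2)^{-d/2}e^{-\operatorname{dist}(\cdot,Y)^2/2r^2}$ under the integral then gives $\int\operatorname{dist}(\cdot,Y)^2w_r^Y\le dr^2V_r(Y)$.

If $\mathrm{pr}(z)\in Y\subset\Gamma$, then $\operatorname{dist}(z,Y)=\operatorname{dist}(z,\Gamma)$. With (10), we obtain for Borel $Y\subset\Gamma$
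$$\frac1{r_k}\int_{\mathrm{pr}(z)\in Y}h_k^2\,w_{r_k}^\Gamma\,dz\lesssim d\,r_kV_{r_k}(Y).\tag{15}$$

**(First visits)** Map each pair $(z,y)$ with $0<y\le w_r^\Gamma(z)$ to the first point $\chi(s)$ such that $p_r(z-\chi(s))\ge y$. Let $\kappa_r$ be the image of Lebesgue measure under this map. For Borel $U$ and $Y\subset\Gamma$, the definition gives
$$\kappa_r(U)\le V_r(\Gamma\cap U),\qquad V_r(Y)\le\kappa_r(U)+\int\min\big(w_r^Y,w_r^{\Gamma\setminus U}\big).\tag{16}$$

Let $H_s\equiv\{z:|z-\chi(s)|\le|z-\chi(s')|\text{ for all }s'\le s\}$. For fixed $z$, the running maximum of $s\mapsto p_r(z-\chi(s))$ is Lipschitz. Its derivative equals $\mathbb 1_{z\in H_s}\,(\partial_sp_r(z-\chi(s)))_+$ for almost every $s$. Integrating in $z$ shows that $\kappa_r=\delta_{\chi(0)}+\lambda_r/r$, where
$$\lambda_r(U)\equiv\int_{\chi(s)\in U}\mathbb E\big[\langle G,\chi'(s)\rangle_+\,\mathbb 1_{\chi(s)+rG\in H_s}\big]\,ds .$$
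The set $H_s$ is convex and contains $\chi(s)$. Hence *the measures $\lambda_r$ are nonincreasing in $r$*. Their total mass is at most $L$.

In particular, $rV_r(\Gamma)\le r+L$. By (15), the single index $k$ with $2r_k<\operatorname{diam}\Gamma\le4r_k$ contributes at most $CdL$ to (9). For larger $k$, we have $h_k=0$. We now consider $k$ with $4r_k<\operatorname{diam}\Gamma$, and rescale so that $r_k=1$.

**(Local widths)** For $x\in\Gamma$, let $\Gamma(x,t)\equiv\Gamma\cap B(x,t)$ and
$$\omega(x,t)\equiv\mathbb E\sup_{x'\in\Gamma(x,t)}\langle G,x'-x\rangle\le t\sqrt d .$$
The supremum is a $t$-Lipschitz function of $G$. Let $T$ be a power of two, an absolute constant chosen below, and let $\mathcal D\equiv\{T,2T,4T,\dots\}$. Let $t(x)$ be the least $t\in\mathcal D$ such that $\omega(x,u)\le u^2/32$ for all $u\in\mathcal D$ with $u\ge t$. This is a bounded Borel function of $x$.

Let $t,u\in\mathcal D$ be at least $t(x)$. By (2),
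$$\mathbb E\Big[\big(w_1^{\Gamma(x,t)}(x+G)/p_1(G)\big)^2\Big]\le e^{2\omega(x,t)+2t^2}\le e^{3t^2}.\tag{17}$$
Let $\mathcal A_{x,u}$ be the set of vectors $g$ such that $\langle g,x'-x\rangle\ge|x'-x|^2/4$ for some $x'\in\Gamma\setminus B(x,u)$. If $x'$ lies in the shell $u'<|x'-x|\le2u'$ with $u'=2^ju$, then the supremum over $\Gamma(x,2u')$ exceeds its mean by at least $u'^2/8$. By (2),
$$\Pr(G\in\mathcal A_{x,u})\le\sum_{j\ge0}e^{-4^ju^2/512}\lesssim e^{-u^2/512}.\tag{18}$$
For $G\notin\mathcal A_{x,u}$, we have $w_1^{\Gamma\setminus B(x,u)}(x+G)\le e^{-u^2/4}p_1(G)$. Take $u=64t$, and use Cauchy–Schwarz with (17) and (18) on the event $G\in\mathcal A_{x,u}$. For $T$ large enough,
$$\int\min\big(w_1^{\Gamma(x,t)},w_1^{\Gamma\setminus B(x,64t)}\big)\le e^{-1024t^2}+Ce^{3t^2/2-4t^2}\le1.\tag{19}$$

**(Crowded points)** Let $Z\equiv\{x\in\Gamma:t(x)>T\}$. Take $x\in Z$ and $t=t(x)$. Minimality of $t$ gives $\omega(x,t/2)>t^2/128$. By monotonicity of $V$ and Jensen's inequality in (14),
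$$V_1(\Gamma(x,t))\ge V_{32}(\Gamma(x,t/2))\ge\exp\big(2^{-12}t^2-2^{-13}t^2\big)=\exp(2^{-13}t^2).$$
With (16) and (19), this yields $\lambda_1(B(x,64t))\ge\exp(2^{-13}t^2)-2$.

On the other hand, let $K=2^{40}$ and $u=2^{13}t$. By (16), (14) and (2),
$$\lambda_K(B(x,u))\le K\,V_K(\Gamma(x,u))\le Ke^{u^2/K}=K\exp(2^{-14}t^2).$$
Fix $T$ so large that (19) holds and $2K\exp(2^{-14}t^2)\le\exp(2^{-13}t^2)-2$ for all $t\ge T$. Then
$$\max\big\{1,\ \lambda_K(B(x,2^{13}t))\big\}\le\tfrac12\,\lambda_1(B(x,64t)).\tag{20}$$

Suppose $Z\ne\emptyset$. Select points $x_1,\dots,x_J\in Z$ greedily, each time maximizing $t_j=t(x_j)$ subject to the balls $B(x_j,64t_j)$ being disjoint. The process stops because $\Gamma$ is bounded, and the sets $\Gamma(x_j,128t_j)$ cover $Z$.

Let $U\equiv\bigcup_jB(x_j,2^{13}t_j)$. Summing (20) gives $\lambda_K(U)\le\frac12\lambda_1(U)$ and $J\le\frac12\lambda_1(U)$. By (16), and by (19) with $t=128t_j$,
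$$V_1(Z)\le\lambda_1(U)+1+J\le2\lambda_1(U)\le4(\lambda_1-\lambda_K)(U)\le4(\lambda_1-\lambda_K)(\mathbb R^d).$$
The final bound also holds when $Z$ is empty. Undo the rescaling, and write $Z_k$ for the set $Z$ at scale $r_k$. We obtain
$$r_kV_{r_k}(Z_k)\le4\big(\lambda_{r_k}-\lambda_{r_{k+40}}\big)(\mathbb R^d).$$
The sum over $k$ telescopes to at most $160L$. By (15), the points $z$ with $\mathrm{pr}(z)\in Z_k$ contribute at most $CdL$ to (9).

**(Comparing affine functions)** Return to $r_k=1$. Call $(x,f(x))$ the *lift* of $x$, and let $\Sigma\subset\mathbb R^{d+1}$ be the lift of $\Gamma$. It is a curve of length at most $\sqrt2L$. Suppose that the lifts of the four points defining $A_{x,1}$ and $A_{x',2}$ lie within distance $b$ of a line. We claim that, for all $z$,
$$|A_{x,1}(z)-A_{x',2}(z)|\lesssim b\,\big(1+|z-x|+|x-x'|\big).\tag{21}$$

For $b\ge1/10$, this holds because $f$ and both affine functions are 1-Lipschitz. For $b<1/10$, the line contains two points with horizontal separation at least $4/5$ and vertical separation at most $6/5$. It can therefore be written as $\{(a+\tau e,\ \alpha+\tau\beta):\tau\in\mathbb R\}$ with $|e|=1$ and $|\beta|\le3/2$.

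Put $A(z)\equiv\alpha+\beta\langle e,z-a\rangle$. Then $f(x)=A(x)+O(b)$. Also, for some $\tau$ with $|\tau|=1+O(b)$,
$$x^+-x=\tau e+O(b),\qquad f(x^+)-f(x)=\tau\beta+O(b).$$
Thus $\nabla A_{x,1}=\beta e+O(b)$, and $|A_{x,1}(z)-A(z)|\lesssim b(1+|z-x|)$. The same argument gives $|A_{x',2}(z)-A(z)|\lesssim b(1+|z-x'|)$, which proves (21).

**(Remaining points)** Fix nested nets $X_k$ of $\Sigma$ as in (3). Let $v$ have density $p_{\sqrt3}$, and write $x=\mathrm{pr}(z)$ and $x'=\mathrm{pr}(z+v)$. Since $A_{x,1}$ is affine and $v$ is centered, Jensen's inequality gives
$$h_k(z)^2\le\mathbb E_v\big(A_{x,1}(z+v)-A_{x',2}(z+v)\big)^2.\tag{22}$$

Assign a label $(t,\xi)$ to each pair $(z,v)$ with $x\notin Z$, as follows. Let $t$ be the least element of $\mathcal D$ with $|x-x'|\le2^9t$. Let $k'$ be the index with $r_{k'}=t/2$. Let $\xi$ be the first point of $X_{k'}$, in a fixed order, within distance $t/2$ of the lift of $x$. The four lifted points in (21) lie within distance
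$$t/2+\sqrt2\,(2^9t+2)\le2^{11}r_{k'}$$
of $\xi$. Hence (21) holds with $b=b_\xi\equiv b(\xi,2^{11}r_{k'})$.

For each label that occurs, fix $x_0\in\Gamma\setminus Z$ whose lift is within $t/2$ of $\xi$. Substitute $z=x_0+G$, with $G$ independent of $v$. Pairs with this label satisfy $|x-x_0|\le t$. For them, $w_1^\Gamma(z)=w_1^{\Gamma(x_0,t)}(z)$, and the square in (22) is at most $Cb_\xi^2\,(t^2+|G|^2+|v|^2)$.

If $t>T$, these pairs also satisfy $|x-x'|>2^8t$, and so $|x'-x_0|>2^7t$. Since $x'$ is at least as close to $z+v$ as $x_0$ is,
$$\langle G+v,\,x'-x_0\rangle\ge|x'-x_0|^2/2 .$$
The standard Gaussian vector $(G+v)/2$ therefore lies in $\mathcal A_{x_0,2^7t}$. By (18), this has probability at most $Ce^{-32t^2}$.

Apply Hölder's inequality with exponents $2,4,4$ to the density ratio in (17), the factor $t^2+|G|^2+|v|^2$, and the indicator of this event. The second factor has $L^4$ norm at most $C(t^2+d)$. The contribution of the label to $\int h_k^2w_1^\Gamma$ is thus at most
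$$Cb_\xi^2\;e^{3t^2/2}\,(t^2+d)\,e^{-8t^2}\lesssim d\,b_\xi^2\,e^{-t^2}.$$
For $t=T$, we bound the probability by $1$ and reach the same final estimate, since $T$ is an absolute constant.

Undo the rescaling, so that $r_{k'}=tr_k/2$. Summing over $k$ and over all labels, the points with $\mathrm{pr}(z)\notin Z_k$ contribute to (9) at most
$$Cd\sum_{t\in\mathcal D}t\,e^{-t^2}\sum_{k'}\sum_{\xi\in X_{k'}}\frac{b(\xi,2^{11}r_{k'})^2}{r_{k'}}\lesssim dL,$$
by (3). This proves (9). ∎
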